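\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Large deviations of modularity with many communities]
{Large deviations of modularity in networks with many communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under free labeling, the significance of a partition of a network is measured by the upper tail of modularity. We study this tail on the logarithmic scale when the number $K$ of labels may grow. For nearly equally likely labels, $K\to\infty$ and every network, modularity reaches $q$ with probability $K^{-(1+o(1))r}$, up to a vanishing shift of $q$. Here $r$ is the number of vertices minus the largest number of parts in a partition of modularity at least $q$.

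For equally likely labels we also treat the upper tail problem for the number of monochromatic edges of an arbitrary graph. Beyond the scale of the standard deviation, the tail exponent is the smaller of a binomial rate and a planting rate, up to absolute constants in the rate and the deviation and an additive $\log K$. For deviations at most of the order of the mean, we obtain sharp asymptotics when the two rates have different orders and the planting rate is much larger than $\log K$. For networks of small maximum degree we determine the crossover between them.
\end{abstract}

\keywords{Modularity; Large deviations; Monochromatic edges; Upper tail problem; Network.}
\subjclass[2020]{05C82, 60F10, 60C05}
\maketitle

\section{Introduction}

Many real networks split into groups of vertices that are densely linked inside and sparsely linked to each other (see Fortunato \cite{Fo}). The quality of such a partition is usually measured by its modularity (Newman \cite{N}). Li and Qi \cite{LQ} proposed to assess a given partition by comparing its modularity with that of a random labeling of the same network. This test is meant for a partition chosen in advance; see McDiarmid and Skerman \cite{MS} for the bias caused by optimizing first. The model is as follows.

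Let $G$ be a simple graph with vertex set $V=\{1,\dots,n\}$, edge set $E$ and $m\ge1$ edges. Denote by $A$ its adjacency matrix, by $\lambda=\lambda(G)$ the largest eigenvalue of $A$, by $k_i$ the degrees and by $\Delta$ the maximum degree. For $B\subset V$, let $e(B)$ be the number of edges inside $B$. The modularity of a partition $\PP$ of $V$ is
\begin{equation}\label{Q}
Q(\PP)=\frac1m\sum_{B\in\PP}e(B)-\frac1{4m^2}\sum_{B\in\PP}\Big(\sum_{i\in B}k_i\Big)^2 .
\end{equation}
Under \emph{free labeling}, the vertices receive independent colors $c_1,\dots,c_n$ with $\pp(c_i=a)=p_a>0$ for $1\le a\le K$, where $K\ge2$. Let $Q_n$ be the modularity of the partition into color classes, and let $N_n$ be the number of monochromatic edges. The labels are called \emph{uniform} if $p=\uu:=(1/K,\dots,1/K)$. In that case, with $\mu=m/K$ and with $\mathbf e_a$ the coordinate vectors of $\mathbb R^K$,
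\begin{equation}\label{QN}
mQ_n=N_n-\mu-U_n,\qquad U_n=\frac1{4m}\Big|\sum_{i}k_i(\mathbf e_{c_i}-\uu)\Big|^2\ge0 .
\end{equation}

Li and Qi \cite{LQ} proved that $Q_n$ is asymptotically normal under conditions on the degrees. Miao and Yin \cite{MY}, whose paper is our starting point, studied Cram\'er's moderate deviations of $Q_n$ by martingale methods. For uniform labels their range is $o(m^{1/4}(K\Delta)^{-1/2})$ standard deviations. Fang and Koike \cite{FK} obtained relative error bounds for quadratic forms in bounded independent variables. For uniform labels and $K\to\infty$, Bhattacharya, Diaconis and Mukherjee \cite{BDM} showed that the Poisson and normal limit laws of $N_n$ hold for all graphs, and Fang \cite{Fa} gave a universal error bound.

These results do not reach the partitions that one usually wants to test. A large network often has many communities, and the observed modularity is of order one, which is about $\sqrt{mK}$ standard deviations. The $p$-value is then a large deviation probability, and the number of labels cannot be treated as a constant.

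We recall what is known in that direction. Bhattacharya, Deb and Mukherjee \cite{BDeM} proved a large deviation principle for $N_n$ when $K$ is fixed and the graphs converge to a graphon. Following Chatterjee and Dembo \cite{CD}, mean-field approximations for Ising and Potts free energies were established by Basak and Mukherjee \cite{BM}, Jain, Koehler and Risteski \cite{JKR}, Augeri \cite{Au} and Eldan \cite{El}. The inequalities of Gin\'e, Lata{\l}a and Zinn \cite{GLZ} bound the tail of $N_n$ from above, without identifying its exponent. Sharp upper tails are known for certain highly symmetric counts. Chatterjee and Harel \cite{CH} treated edges of random geometric graphs, and Harel, Mousset and Samotij \cite{HMS} found a Poisson regime and a localized regime for cliques and arithmetic progressions. We know of no such result for colorings of a general graph with a growing number of colors.

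The purpose of this paper is to obtain these tail exponents for arbitrary networks. The upper bounds come from revealing the colors of a random set of vertices. This device is due to Montanari \cite{Mo} and Raghavendra and Tan \cite{RT}, and was applied to free energies in \cite{JKR}. A related conditioning argument was used for lower tails by Kozma and Samotij \cite{KS}; see also Kwan and Pham \cite{KP} for lower tails at criticality. Here we integrate over all densities of the revealed set. This gives one inequality (Lemma \ref{master}) that has the sharp constant in both the binomial regime and the planting regime.

Section 2 contains the results, Section 3 the lemmas and Section 4 the proofs. The letter $C$ denotes a positive absolute constant that may change from line to line, and $D(\cdot\|\cdot)$ denotes relative entropy.

\section{Main results}

For real $q$, define
$$
r(q)=\min\{n-|\PP|:\ Q(\PP)\ge q\},
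$$
where $\PP$ ranges over all partitions of $V$, with any number $|\PP|$ of parts, and $\min\emptyset=\infty$. Thus $r(q)$ is the least number of mergers needed to reach modularity $q$ from the partition into singletons.

\begin{thm}\label{thm1}
For every $0<\eps<1$ there is $K_0$ with the following property. Let $K\ge K_0$ and $\alpha=K^{-\eps/100}$, and assume that $K^{-1-\eps/8}\le p_a\le K^{-1+\eps/8}$ for all $a$. Then for every network and every $q>0$,
$$
K^{-(1+\eps)r(q+\alpha)}\le\pp(Q_n\ge q)\le K^{-(1-\eps)r(q-\alpha)} .
$$
\end{thm}

\begin{rem}
There is no assumption on the degrees, and no relation between $n$, $m$ and $K$. For uniform labels, the normal approximation suggests an exponent of about $q^2mK/2$. The true exponent is about $r(q)\log K$, and a finite $r(q)$ is less than $n$.

For example, let $G$ consist of $n/(d+1)\to\infty$ disjoint cliques of size $d+1$. A part with $l$ vertices spans at most $(d+1)(l-1)/2$ edges, with equality for a whole clique. Hence $r(q)\sim qnd/(d+1)$ for fixed $0<q<1$, and
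$-\log\pp(Q_n\ge q)\sim\frac{qd}{d+1}\,n\log K$ as $K\to\infty$.
\end{rem}

In the rest of this section the labels are uniform. We need the following symbols. For $0<b<a\le1$ let
$$
h(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},
$$
and let $h(a,b)=0$ for $b\ge a$. Put $\varphi(\delta)=(1+\delta)\log(1+\delta)-\delta$ and
$$
R(y)=-\log\pp(N_n\ge\mu+y),\qquad J(x)=h\Big(\frac1K+\Big(1-\frac1K\Big)x,\frac1K\Big).
$$
Here $J(x)$ is the entropy cost of forcing a vertex to take color $1$ with probability $x$. The largest mean gain that such planting achieves at cost $s$ is
\begin{equation}\label{M}
M(s)=\max\Big\{\Big(1-\frac1K\Big)\sum_{ij\in E}x_ix_j:\ x\in[0,1]^n,\ \sum_iJ(x_i)\le s\Big\}.
\end{equation}
For $0\le y\le m-\mu$, define the \emph{binomial rate}, the \emph{planting rate} and their minimum by
\begin{gather*}
I(y)=m\,h\Big(\frac{\mu+y}m,\frac1K\Big),\qquad \Phi(y)=\min\{s\ge0:M(s)\ge y\},\\
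\Psi(y)=\min\{I(y),\Phi(y)\}.
\end{gather*}
Up to constants, these two mechanisms account for the whole upper tail.

\begin{thm}\label{thm2}
There is an absolute constant $C$ such that for every network, every $K\ge2$ and all $C\max\{1,\sqrt\mu\}\le y\le m-\mu$,
$$
R(y)\ge C^{-1}\Psi(y/C)\qquad\text{and}\qquad R(y/C)\le C\Psi(y)+C\log K .
$$
\end{thm}

When one mechanism dominates, the constants can be removed. From now on we consider a sequence of networks, and $K\ge2$ and $0<y\le m-\mu$ may depend on $n$.

\begin{thm}\label{thm3}
\begin{enumerate}[{\rm(i)}]
\item If $y=O(\mu)$, $y^2/\mu\to\infty$ and $M(y^2/\mu)=o(y)$, then $R(y)\sim I(y)$.
\item If $\log K=o(\Phi(y))$ and $\Phi(y)=o\big(y^2/(\mu+y)\big)$, then for every fixed $0<\eps<1$ and all large $n$,
$$
R((1-\eps)y)\le\Phi(y)\le R((1+\eps)y).
$$
\end{enumerate}
\end{thm}

\begin{rem}
Let $y=O(\mu)$, so that $I(y)$ has order $y^2/\mu$. The last condition in (i) then says that $\Phi(\eps y)/I(y)\to\infty$ for every fixed $0<\eps<1$. The last condition in (ii) says that $\Phi(y)/I(y)\to0$.

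As an illustration, take the complete graph, which corresponds to the classical birthday problem. Let $K,\mu\to\infty$ and fix $\delta>0$. By the convexity of $J$, a constant vector is optimal in \eqref{M}, and $\Phi(\delta\mu)\sim\sqrt{\delta\mu/2}\,\log K$. Hence $R(\delta\mu)\sim\mu\varphi(\delta)$ if $\mu=o(\log^2K)$, and $R(\delta\mu)\sim\sqrt{\delta\mu/2}\,\log K$ if $\log^2K=o(\mu)$.
\end{rem}

Put $\kappa=m^{-1}\sum_ik_i^2\le2\Delta$ and $\delta_n^2=(1-1/K)/(mK)$. The latter is the normalization of \cite{MY} for uniform labels.

\begin{cor}\label{cor1}
Under the conditions of Theorem \ref{thm3}{\rm(i)}, if $\kappa=o(y)$, then
$$
-\log\pp\big(m(Q_n-\ee Q_n)\ge y\big)\sim I(y).
$$
In particular, if $x\to\infty$, $x=o\big(\sqrt\mu\min\{1,\lambda^{-1}\log K\}\big)$ and $\kappa=o(x\sqrt\mu)$, then
$$
\log\pp\Big(\frac{Q_n-\ee Q_n}{\delta_n}\ge x\Big)\sim-\frac{x^2}2 .
$$
\end{cor}

For bounded degrees and $K$ of order $\sqrt m$, the range in \cite{MY} contains no sequence $x\to\infty$. Corollary \ref{cor1} covers all $x\to\infty$ with $x=o(m^{1/4})$, and gives a Poisson rate when $x$ has order $m^{1/4}$.

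Next we describe the crossover between the two mechanisms when the degrees are small. For $\delta>0$, let
$$
\Theta(\delta)=\min_{W\subset V}\Big\{|W|\log K+\mu\,\varphi\big((\delta-e(W)/\mu)_+\big)\Big\}.
$$

\begin{thm}\label{thm4}
Assume that $K\to\infty$, $\log\Delta=o(\log K)$ and $\Delta=o(\mu)$. Then for fixed $\delta>0$ and $0<\eps<1$, and all large $n$,
$$
(1-\eps)\Theta(\delta)\le-\log\pp(Q_n\ge\delta/K)\le(1+\eps)\Theta(\delta+\eps).
$$
\end{thm}

\begin{rem}
Take disjoint cliques of size $(b+o(1))\log K$, where $b>0$ is fixed and $\log^2K=o(\mu)$. Then
$$
\Theta(\delta)/\mu\to\min_{0\le a\le\delta}\{2a/b+\varphi(\delta-a)\}.
$$
This rate is Poisson up to $\delta=e^{2/b}-1$. Beyond that point it is linear, and strictly smaller than the cost of either mechanism alone.
\end{rem}

\begin{rem}
All our results concern logarithms of probabilities. We do not determine the sharp constant for general networks when $I$ and $\Phi$ have the same order, outside the range of Theorems \ref{thm1} and \ref{thm4}. By \eqref{QN}, every upper bound for the tail of $N_n-\mu$ also holds for $mQ_n$. The lower bounds in Theorems \ref{thm2} and \ref{thm3}(ii) do not transfer in general, since $Q_n\le0$ on a complete graph.
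\end{rem}

\section{Some important lemmas}

We begin with some elementary facts. Let $\pi$ be a probability vector, and suppose that $\pi(a)\ge wp_a$ for all $a$ in a set $\Lambda$, where $w\ge1$. All terms of $D(\pi\|p)=\sum_a[\pi(a)\log(\pi(a)/p_a)-\pi(a)+p_a]$ are nonnegative, so
\begin{equation}\label{list}
D(\pi\|p)\ge\pi(\Lambda)\,(\log w-1+1/w).
\end{equation}
The function $h$ is jointly convex, increasing in $a$ and decreasing in $b$. For $a>b$,
\begin{equation}\label{hb}
\frac{(a-b)^2}{2a}\le a\log\frac ab-a+b\le h(a,b)\le\min\Big\{\frac{(a-b)^2}{b(1-b)},\ a\log\frac ab\Big\}.
\end{equation}
Since $J$ is convex with $J(0)=0$ and $J(1)=\log K$, we obtain
\begin{equation}\label{scale}
J(x)\le\min\{Kx^2,\ x\log K\},\qquad M(ts)\le t^2M(s)\quad(t\ge1).
\end{equation}
In particular, $M$ is continuous and $M(\Phi(y))=y$. For uniform labels the events $\{c_i=c_j\}$ are pairwise independent, so $\operatorname{Var}N_n\le\mu$. The labels are uniform in all lemmas below except Lemma \ref{pin}.

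\begin{lem}\label{red}
Let $\pi$ be a probability vector, and define $x\in[0,1]$ by $|\pi-\uu|^2=(1-1/K)x^2$. Then $D(\pi\|\uu)\ge J(x)$. Moreover, $M(s)$ is the maximum of $\ee_\pi N_n-\mu$ over product measures $\pi=\otimes_i\pi_i$ with $D(\pi\|\pp)\le s$.
\end{lem}

\begin{proof}
Harremo\"es and Tops{\o}e \cite{HT} proved that, among probability vectors on $K$ points with a given sum of squares, the entropy is maximized by a vector $(1-x)\uu+x\mathbf e_1$ with $0\le x\le 1$. This is the first claim. For the second, apply the Cauchy--Schwarz inequality to
$\ee_\pi N_n-\mu=\sum_{ij\in E}\langle\pi_i-\uu,\pi_j-\uu\rangle$. Equality holds throughout for $\pi_i=(1-x_i)\uu+x_i\mathbf e_1$.
\end{proof}

Let $\cA$ be an event with $\pp(\cA)\ge e^{-s}$. Draw the coloring $c$ from $\nu=\pp(\cdot\,|\cA)$. Independently, let $S$ contain each vertex with probability $\tau\in[0,1)$, independently over vertices. We write $\mathbf P$ and $\mathbf E$ for this experiment. For $i,j\notin S$, let $\nu_i$ and $\nu_{ij}$ be the conditional laws of $c_i$ and $(c_i,c_j)$ given $(S,c_S)$. Put
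$$
D_i=D(\nu_i\|p),\qquad D_S=\sum_{i\notin S}D_i,\qquad
T(\tau)=\mathbf E\sum_{i<j;\ i,j\notin S}D(\nu_{ij}\|\nu_i\otimes\nu_j).
$$

\begin{lem}\label{pin}
We have $\mathbf ED_S\le s$, $\mathbf P(D_S>s+t)\le e^{-t}$ for $t\ge0$, and
\begin{equation}\label{area}
\int_0^1\frac{2T(\tau)}{1-\tau}\,d\tau\le s .
\end{equation}
\end{lem}

\begin{proof}
Fix $S$. Relative entropy with respect to a product measure is superadditive, so
$$
D_S\le D\big(\nu(\cdot\,|c_S)\,\|\,\pp_{V\setminus S}\big)=-\log\pp(\cA|c_S).
$$
The law $\nu_S$ of $c_S$ has density $\pp(\cA|c_S)/\pp(\cA)$. Hence the right side has mean $-\log\pp(\cA)-D(\nu_S\|\pp_S)\le s$. It exceeds $s+t$ with probability at most $e^{-s-t}/\pp(\cA)\le e^{-t}$.

Let $F(S)=D(\nu_S\|\pp_S)$, and consider the polynomial $f(\tau)=\mathbf EF(S)$. Differentiating twice gives
\begin{multline*}
f''(\tau)=\frac2{(1-\tau)^2}\,\mathbf E\sum_{i<j;\ i,j\notin S}\big[F(S\cup\{i,j\})-F(S\cup\{i\})\\-F(S\cup\{j\})+F(S)\big].
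\end{multline*}
The bracket is the conditional mutual information of $c_i$ and $c_j$ given $c_S$. Thus $f''(\tau)=2T(\tau)/(1-\tau)^2$. Since $f(0)=0$, $f'(0)\ge0$ and $f(1)\le s$, the formula $f(1)=f(0)+f'(0)+\int_0^1(1-\tau)f''(\tau)\,d\tau$ proves \eqref{area}.
\end{proof}

\begin{lem}\label{master}
Let $s>0$ and $M_*=(1+2/s+2/s^2)M(s)$. If $\pp(N_n\ge\mu+y)\ge e^{-s}$, then
$$
s\ge m\int_0^1h\Big(\frac{\mu+y}m,\frac{\mu+M_*/v}m\Big)\,dv .
$$
\end{lem}

\begin{proof}
Take $\cA=\{N_n\ge\mu+y\}$. By \eqref{scale} and the exponential tail in Lemma \ref{pin},
\begin{equation}\label{EM}
\mathbf EM(D_S)\le M(s)\,\mathbf E\max\{1,D_S/s\}^2\le M_* .
\end{equation}
Put $v=(1-\tau)^2$, and let $E_S$ be the set of edges with both ends outside $S$. Then $\mathbf E|E_S|=vm$. Since $S$ is independent of $c$,
$$
\mathbf E\sum_{ij\in E_S}\nu_{ij}(c_i=c_j)=v\,\ee_\nu N_n\ge v(\mu+y).
$$
Apply Lemma \ref{red} to the product measure with factors $\nu_i$ outside $S$ and $\uu$ on $S$. Together with \eqref{EM}, this gives
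$$
\mathbf E\sum_{ij\in E_S}\langle\nu_i,\nu_j\rangle\le v\mu+M_* .
$$
By data processing, $D(\nu_{ij}\|\nu_i\otimes\nu_j)\ge h(\nu_{ij}(c_i=c_j),\langle\nu_i,\nu_j\rangle)$. The convexity and monotonicity of $h$ now yield
$$
T(\tau)\ge vm\,h\Big(\frac{\mu+y}m,\frac{\mu+M_*/v}m\Big).
$$
Insert this in \eqref{area} and use $dv=-2(1-\tau)\,d\tau$.
\end{proof}

The remaining lemmas give lower bounds on the tail.

\begin{lem}\label{mf}
For $s>0$ and $M=M(s)$,
$$
\pp\Big(N_n-\mu\ge M-CM\sqrt{\tfrac{\log K}s}-C\sqrt{\mu+M}\Big)\ge\frac12e^{-s-C\sqrt{s\log K}} .
$$
\end{lem}

\begin{proof}
Let $\pi$ attain the maximum in Lemma \ref{red}, and let $\ell=\log(d\pi/d\pp)$. For $0\le z\le K$ we have $z\log^2z\le C(z\log z-z+1)\log K$. Applying this to each density $K\pi_i$ gives $\operatorname{Var}_\pi\ell\le Cs\log K$. Also $\ee_\pi\ell\le s$.

Put $g_i=\sum_jA_{ij}(\pi_j-\uu)$. Then $\langle g_i,\uu\rangle=0$ and $\sum_i\langle g_i,\pi_i\rangle=2M$. Hoeffding's decomposition under $\pi$ reads
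$$
N_n-\mu=M+Z_1+Z_2,\qquad Z_1=\sum_i\big(g_i(c_i)-\langle g_i,\pi_i\rangle\big),
$$
where $Z_2$ is a sum of orthogonal terms indexed by the edges. Hence $\ee_\pi Z_2^2\le\ee_\pi N_n=\mu+M$.

The set of $(\pi_i')$ with $\sum_iD(\pi'_i\|\uu)\le s$ is convex. By first-order optimality, $\pi$ maximizes $\sum_i\langle g_i,\pi'_i\rangle$ on this set. The Gibbs variational principle leaves two cases. In the first, each $\pi_i$ is supported on the maximizers of $g_i$, and $Z_1=0$. In the second, $\pi_i\propto e^{\beta g_i}$ for a common $\beta>0$, and $D(\pi\|\pp)=s$. Then $Z_1=(\ell-s)/\beta$, and Jensen's inequality gives
$$
s=2\beta M-\sum_i\log\ee e^{\beta g_i(c_i)}\le2\beta M .
$$
In both cases $\ee_\pi Z_1^2\le CM^2s^{-1}\log K$. By Chebyshev's inequality, with $\pi$-probability at least $1/2$ the stated event holds and $\ell\le s+C\sqrt{s\log K}$. Changing measure back to $\pp$ completes the proof.
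\end{proof}

The next proof colors the clusters of a percolation, as in the coupling of Edwards and Sokal \cite{ES}.

\begin{lem}\label{perc}
Let $0<\eta\le1/2$, $0\le\theta\le1/2$ and $y=\theta(m-\mu)$. Suppose that $W\subset V$ meets at most $\eta m$ edges and that $\theta\lambda(G-W)\le\eta$. Let $m'$ and $N'$ be the numbers of edges and of monochromatic edges of $G-W$, and put $\rho=C(\eta y+\sqrt{\mu+y})$. Then
$$
\pp\Big(N_n-\mu\ge y-\rho,\ N'-\frac{m'}K\ge y-\rho,\ U_n\le4\kappa\Big)\ge\frac12e^{-I(y)-2y\rho/\mu}.
$$
\end{lem}

\begin{proof}
Let $F$ contain each edge of $G-W$ independently with probability $\theta$. Give the components of $(V,F)$ independent uniform colors, and write $\tilde\pp$, $\tilde\ee$ for this experiment. Put $a=1/K+(1-1/K)\theta$. There are at least $n-|F|$ components, so the density of the resulting coloring with respect to $\pp$ is at most
\begin{equation}\label{dens}
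(1-\theta)^{m'-N'}(1-\theta+K\theta)^{N'}=\exp\{m'h(a,1/K)+t(N'-m'a)\}.
\end{equation}
Here $t=\log(1+K\theta/(1-\theta))\le4y/\mu$ and $m'h(a,1/K)\le I(y)$.

Let $A'$ be the adjacency matrix of $G-W$, extended by zeros. The matrix $\Gamma=\sum_{l\ge0}(\theta A')^l$ has norm at most $2$. A union bound over paths shows that $i$ and $j$ lie in the same component with probability at most $\Gamma_{ij}$. Let $Y\ge|F|$ be the number of edges of $G$ inside components. The same union bound gives
$$
\tilde\ee(Y-|F|)\le\frac12\sum_{l\ge2}\theta^l\operatorname{tr}\big((A')^{l+1}\big)\le2\eta\theta m .
$$
Hence $\tilde\ee|Y-\theta m'|\le2\eta\theta m+\sqrt{\theta m}$.

Given $F$, both $N_n-\mu$ and $N'-m'/K$ have mean $(1-1/K)Y$. By pairwise independence, their conditional variances are at most $K^{-1}\sum e(B,B')^2$. The sum runs over unordered pairs of distinct components, and $e(B,B')$ counts the edges of $G$ between them. A union bound over pairs of disjoint paths gives
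$$
\tilde\ee\sum e(B,B')^2\le\tfrac12\operatorname{tr}(A\Gamma A\Gamma)\le4m .
$$
Finally, $\tilde\ee U_n\le(4m)^{-1}\sum_{i,j}k_ik_j\Gamma_{ij}\le\kappa/2$.

Put $z=(1-1/K)\theta m'=m'a-m'/K$, so that $z\ge(1-\eta)y$. By Markov's inequality, with $\tilde\pp$-probability at least $1/2$ we have $U_n\le4\kappa$, and both $N_n-\mu$ and $N'-m'/K$ lie within $\rho/2$ of $z$. On this event \eqref{dens} is at most $e^{I(y)+2y\rho/\mu}$.
\end{proof}

\begin{lem}\label{del}
Let $0<\eta\le1/2$, $0<\theta\le1$ and $y=\theta(m-\mu)$. If $M(12y^2/\mu)<\eta y/2$, then $\theta\le1/2$ and there is a set $W$ as in Lemma \ref{perc}.
\end{lem}

\begin{proof}
Since $J(x)\le Kx^2$ and $3K\theta^2m\le12y^2/\mu$, the hypothesis implies
\begin{equation}\label{weak}
\sum_{ij\in E}x_ix_j<\frac{\eta\theta m}2\qquad\text{for all }x\in[0,1]^n\text{ with }|x|^2\le3\theta^2m .
\end{equation}
Start with the weight vector $w=0$, and let $W=\{i:w_i=1\}$ at every stage. As long as $\theta\lambda(G-W)>\eta$, take a nonnegative unit eigenvector $g$ of $G-W$ for its largest eigenvalue. Add to $w$ the largest multiple of $(g_i^2)_i$ that keeps $\max_iw_i\le1$ and $\sum_iw_i\le\theta^2m$. By the Cauchy--Schwarz inequality, at every stage
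$$
\sum_{ij\in E}\sqrt{w_iw_j}\ge\frac\eta{2\theta}\sum_iw_i .
$$
By \eqref{weak}, the sum $\sum_iw_i$ never reaches $\theta^2m$. So each step enlarges $W$, and the process stops with $\theta\lambda(G-W)\le\eta$ and $|W|\le\theta^2m$.

Now apply \eqref{weak} with $x_i=1$ on $W$ and $x_i=\theta$ on the other non-isolated vertices, of which there are at most $2m$. It shows that $W$ meets fewer than $\eta m/2$ edges and that $\theta<\eta/2$.
\end{proof}

\section{Proofs of main results}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Let $p^*=\max_ap_a$. Throughout, $K$ is large in terms of $\eps$.

\emph{Lower bound.} Assume that $r=r(q+\alpha)$ is finite, and let $\PP$ attain it. The partition into singletons has negative modularity, so $r\ge1$. If $\PP$ has $b$ parts that are not singletons, then $b\le r$, and these parts contain $r+b$ vertices. Give each of them one uniformly chosen color, and color the singletons according to $p$, all independently. This coloring has density at most
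$$
K^{-b}K^{(1+\eps/8)(r+b)}\le K^{(1+\eps/4)r}
$$
with respect to $\pp$. Two distinct parts receive the same color with probability at most $p^*$. Passing from $\PP$ to the color classes does not decrease the first term of \eqref{Q}. It increases the subtracted term by a nonnegative amount of mean at most $p^*\le\alpha/2$. Hence the modularity is at least $q$ with probability at least $1/2$, and
$\pp(Q_n\ge q)\ge\frac12K^{-(1+\eps/4)r}\ge K^{-(1+\eps)r}$.

\emph{Upper bound.} We may assume that $s=-\log\pp(Q_n\ge q)$ is finite. Put $r=r(q-\alpha)$ and $\zeta=\alpha^2$. We must show that $s\ge(1-\eps)r\log K$. By \eqref{Q}, refining a partition lowers its modularity by at most $1/m$ times the number of newly cut edges.

Suppose first that $r\log K>\zeta^3m$. On $\{Q_n\ge q\}$, the partition into monochromatic connected components has modularity at least $q$. So there is a forest of $r$ monochromatic edges. A given forest with $r$ edges has this property with probability at most $(p^*)^r$. Therefore
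$$
e^{-s}\le\binom mr(p^*)^r\le\big(e\zeta^{-3}p^*\log K\big)^r\le K^{-(1-\eps)r}.
$$

Now let $r\log K\le\zeta^3m$. We may assume $s\le\zeta^3m$, since otherwise there is nothing to prove. Use Lemma \ref{pin} with $\cA=\{Q_n\ge q\}$. By \eqref{area}, there is $\tau\le\zeta$ with $T(\tau)\le s/(2\zeta)\le\zeta^2m/2$. Call a vertex $i$ \emph{predicted} if $i\notin S$ and $\nu_i(c_i)\ge\zeta$, and let $Z$ be the number of predicted vertices. By \eqref{list},
\begin{equation}\label{pred}
\big(\log(\zeta/p^*)-1\big)\,\mathbf EZ\le\mathbf ED_S\le s .
\end{equation}
Let $\PP$ group the predicted vertices by color and leave all other vertices as singletons. Then $n-|\PP|\le Z$. Let $X$ be the number of monochromatic edges cut by $\PP$.

The expected number of edges meeting $S$ is at most $2\zeta m$. For $i,j\notin S$, consider the event that $c_i=c_j$ while $i$ or $j$ is not predicted. Under $\nu_i\otimes\nu_j$ it has probability at most $2\zeta$. The inequalities of Pinsker and Cauchy--Schwarz therefore give
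$$
\mathbf EX\le4\zeta m+\sqrt{mT(\tau)/2}\le5\zeta m .
$$
So $X\le\alpha m$ with probability at least $1-5\alpha$. In that case $Q(\PP)\ge q-\alpha$, and hence $Z\ge r$. By \eqref{pred},
$$
s\ge(1-5\alpha)\,r\,\big((1-\eps/8-\eps/50)\log K-1\big)\ge(1-\eps)r\log K . \qedhere
$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Let $L$ be a large absolute constant. By \eqref{hb}, $I(y)$ has order $y^2/\mu$ for $y\le L\mu$, and order $y\log(y/\mu)$ for $y>L\mu$.

\emph{The first inequality.} Put $s=R(y)$. Chebyshev's inequality gives $s\ge1$. If $M(s)\ge y/L$, then $s\ge\Phi(y/L)$ and we are done. Assume that $M(s)<y/L$. We show that $s\ge I(y)/C$.

Let $y\le L\mu$. In Lemma \ref{master} we have $M_*\le5M(s)\le y/4$. Restricting the integral to $v\ge1/2$ and using \eqref{hb}, we get $s\ge y^2/(16(\mu+y))$, as required.

Let $y>L\mu$, so that $K\ge y/\mu>L$. In the rest of this part, the constants $C$ do not depend on $L$. Use Lemma \ref{pin} with $\cA=\{N_n\ge\mu+y\}$, and fix $\tau\le1/2$ with $T(\tau)\le s$. For $i\notin S$, put $\xi_i=c_i$ if $\nu_i(c_i)\ge K^{-3/4}$, and $\xi_i=0$ otherwise. Among the monochromatic edges in $E_S$, let $X_1$ count those having an end with $\xi_i\ne0$, and let $X_2$ count the others. Given $c$, the variable $X_1+X_2$ lies in $[0,N_n]$ and has mean at least $N_n/4$. Hence
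\begin{equation}\label{seven}
\mathbf P(X_1+X_2\ge y/8)\ge1/7 .
\end{equation}

We first bound $X_1$. Given $(S,c_S)$, the Shannon entropy of $\xi_i$ is at most $(1+\log K)\,\nu_i(\xi_i\neq0)$. By \eqref{list} with $w=K^{1/4}$, this is at most $CD_i$. Let $\pi$ be the product of the conditional laws of $c_i$, $i\notin S$, given $(S,c_S,\xi)$, with factors $\uu$ on $S$. Further conditioning on $\xi$ raises the mean relative entropy of $c_{V\setminus S}$ by at most the entropy of $\xi$. As in the proof of Lemma \ref{pin}, it follows that
$$
\mathbf ED(\pi\|\pp)\le s+C\,\mathbf ED_S\le Cs .
$$
Every edge counted by $X_1$ has an end whose color is determined by $\xi$. Thus
$$
\mathbf E(X_1|S,c_S,\xi)\le\ee_\pi N_n\le\mu+M(D(\pi\|\pp)).
$$
Two applications of Markov's inequality, together with \eqref{scale}, give for large $L$
$$
\mathbf P(X_1\ge y/16)\le\frac1{100}+\frac{16(\mu+CM(s))}y\le\frac1{14}.
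$$
By \eqref{seven}, we conclude that $\mathbf EX_2\ge y/224$.

Next, let $b$ be the value that $\mathbf E(X_2|S,c_S)$ would have if each $\nu_{ij}$ were replaced by $\nu_i\otimes\nu_j$. Put $x_i=0$ on $S$, and otherwise define $x_i\ge0$ by
$$
x_i^2=\sum_a\nu_i(a)^2\,\mathbf 1\{2/K\le\nu_i(a)<K^{-3/4}\}.
$$
Then $b\le4\mu+\sum_{ij\in E}x_ix_j$ and $x_i\le K^{-3/8}$. By \eqref{list} with $w=2$, we also have $x_i^2\le CK^{-3/4}D_i$. Define a vector $x'\in[0,1]^n$ as follows.
\begin{itemize}
\item If $x_i\le K^{-1/2}$, put $x_i'=x_i/2$. For $i\notin S$ we have $x_i'\le|\nu_i-\uu|$, so $J(x_i')\le D_i$ by Lemma \ref{red}.
\item If $x_i>K^{-1/2}$, put $x_i'=K^{1/8}x_i$. Then \eqref{scale} gives $J(x_i')\le K^{5/8}x_i^2\log K\le CD_i$.
\end{itemize}
Every edge satisfies $x_ix_j\le1/K+2K^{-1/8}x_i'x_j'$. Hence $b\le5\mu+4K^{-1/8}M(CD_S)$. By \eqref{scale}, \eqref{EM} and $K\ge y/\mu$, we obtain $\mathbf Eb\le Cy(\mu/y)^{1/8}$. Data processing, \eqref{hb} and the log-sum inequality now give, for large $L$,
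$$
s\ge T(\tau)\ge\mathbf EX_2\,\log\frac{\mathbf EX_2}{e\,\mathbf Eb}\ge\frac yC\log\frac y\mu .
$$

\emph{The second inequality.} Apply Lemma \ref{mf} with $s=\Phi(y')+C\log K$. For $C\max\{1,\sqrt\mu\}\le y'\le m-\mu$, it gives
\begin{equation}\label{RPhi}
R(y'/2)\le C\Phi(y')+C\log K .
\end{equation}
It remains to show that $R(y/C)\le CI(y)+C\log K$.

Let $y\le L\mu$, and fix a small absolute constant $\eta$ such that $\rho\le y/2$ in Lemma \ref{perc}. If $M(12y^2/\mu)<\eta y/2$, then Lemmas \ref{del} and \ref{perc} give $R(y/2)\le CI(y)$. Otherwise $\Phi(\eta y/2)\le12y^2/\mu\le CI(y)$, and \eqref{RPhi} applies with $y'=\eta y/2$.

Let $y>L\mu$, and put $\theta=y/m$. It suffices to prove
\begin{equation}\label{far}
\pp(N_n\ge y/32)\ge\tfrac16(K\theta)^{-2y}.
\end{equation}
Call a vertex \emph{high} if its degree exceeds $1/\theta$. There are at most $2y$ high vertices.

Suppose that at least $m/2$ edges join two high vertices. With probability at least $(K\theta)^{-2y}$, all high vertices use the first $\lceil1/\theta\rceil$ colors. Given this event, the number of monochromatic edges among them has mean at least $y/4$ and variance at most its mean. So \eqref{far} follows from Chebyshev's inequality.

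Otherwise, a random choice shows that there is a set $V_1$ of vertices that are not high, with at least $m/4$ edges between $V_1$ and its complement. For $j\in V_1$, let $k_j'\le1/\theta\le K$ be the number of its neighbors outside $V_1$, and let $d_j\le k_j'$ be the number of distinct colors they carry. Since $\ee d_j\ge k_j'/2$, we have $\sum_jd_j\ge m/16$ with probability at least $1/3$. Fix such a coloring of $V\setminus V_1$. Then $N_n\ge Z$, where $Z$ is a sum of independent Bernoulli variables with means $d_j/K$. Change these means to $\theta d_j$. Under the new law, $y/32\le Z\le2y$ with probability at least $1/2$, and the likelihood ratio is at most $(K\theta)^Z$. This proves \eqref{far}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
(i) Take $x_i=y/m$ on the non-isolated vertices in \eqref{M}. This gives $y^2/(2m)\le M(2y^2/\mu)=o(y)$, so $y=o(m)$. Consequently, for every fixed $t>0$,
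\begin{equation}\label{Iasym}
I(ty)\sim\frac K{K-1}\,\mu\,\varphi(ty/\mu).
\end{equation}
Fix $0<\eps<1$, and suppose that $R(y)\le s:=(1-\eps)I(y)$ along a subsequence. By \eqref{scale}, $M_*=o(y)$. Let $a=(\mu+y)/m$. For $1/K\le b\le a$ and large $n$, we have $|\partial h(a,b)/\partial b|\le4y/\mu$. So, uniformly for $v\ge\eps/2$,
$$
m\,h\Big(a,\frac{\mu+M_*/v}m\Big)\ge I(y)-o(y^2/\mu).
$$
Lemma \ref{master} gives $s\ge(1-\eps/2-o(1))I(y)$, a contradiction.

For the converse, apply Lemmas \ref{del} and \ref{perc} to $(1+\eps)y$, with $\eta\to0$ sufficiently slowly. Then $\rho=o(y)$, and for large $n$,
\begin{equation}\label{joint}
\pp\big(N_n-\mu\ge(1+\eps/2)y,\ U_n\le4\kappa\big)\ge e^{-(1+o(1))I((1+\eps)y)} .
\end{equation}
By \eqref{Iasym}, letting $\eps\to0$ proves (i).

(ii) Put $s=\Phi(y)$. Then $s\to\infty$ and $M_*=(1+o(1))y$. For large $n$ and $v\ge1-\eps/4$, we have $M_*/v\le(1+\eps/2)y$. If $R((1+\eps)y)\le s$, then Lemma \ref{master} and \eqref{hb} give
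$$
s\ge\frac\eps4\cdot\frac{(\eps y/2)^2}{2(\mu+2y)},
$$
which is false for large $n$.

For the other inequality, apply Lemma \ref{mf} with $s'=(1-\eps/4)s$. By \eqref{scale}, $(1-\eps/2)y\le M(s')\le y$. Since $\log K=o(s)$ and $\mu+y=o(y^2)$, we obtain $R((1-\eps)y)\le s'+o(s)\le s$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
By \eqref{QN}, $m(Q_n-\ee Q_n)=N_n-\mu-U_n+\ee U_n$, where $U_n\ge0$ and $\ee U_n\le\kappa/4=o(y)$. The upper bound on the probability follows from Theorem \ref{thm3}(i), applied to $y-\ee U_n$. The lower bound follows from \eqref{joint}.

For the last claim we use the refinement of Pinsker's inequality in \cite{OW}:
$$
h(a,b)\ge\frac{(a-b)^2}{1-2b}\log\frac{1-b}b\qquad(b<a,\ b\le1/2),
$$
where the right side is read as $2(a-b)^2$ for $b=1/2$. It gives $J(t)\ge\frac12t^2\log K$, and hence $M(s)\le\lambda s/\log K$. So $y=x\sqrt{\mu(1-1/K)}$ satisfies the conditions of Theorem \ref{thm3}(i), and $I(y)\sim x^2/2$ by \eqref{Iasym}.
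\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm4}]
Discard the isolated vertices, so that $n\le2m$. Then $G$ has at most $2m(e\Delta)^{l-1}$ connected vertex sets of size $l$. Since $e(W)\le\Delta|W|/2$,
\begin{equation}\label{Theta}
\Theta(\delta)\ge\min\{\delta\mu/\Delta,\ \mu\varphi(\delta/2)\}.
\end{equation}
In particular, $\Theta(\delta)\to\infty$ and $\mu K^{-1/2}=o(\Theta(\delta))$.

\emph{Upper bound on the probability.} By \eqref{QN}, $Q_n\ge\delta/K$ implies $N_n\ge(1+\delta)\mu$. Put $\gamma=1/(10\log(1+\delta))$. Call a connected set $B$ \emph{heavy} if $e(B)\ge\gamma|B|\log K$, and \emph{light} otherwise. A heavy set has at least $2\gamma\log K$ vertices.

For $W\subset V$, let $N'$ count the monochromatic edges of $G-W$. Let $\mathcal L_W$ be the event that all monochromatic components of $G-W$ are light. For $0\le t\le\log(1+\delta)$, expand $e^{tN'}=\prod_B(1+(e^{te(B)}-1))$, where $B$ ranges over these components. Disjoint sets are monochromatic independently, so
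\begin{align*}
\log\ee\big[e^{tN'};\mathcal L_W\big]&\le\sum_{B\text{ light}}(e^{te(B)}-1)K^{1-|B|}\\
&\le\mu(e^t-1)+2m\sum_{l\ge3}(e\Delta/K)^{l-1}K^{l/10}\\
&\le\mu(e^t-1)+\mu K^{-1/2}.
\end{align*}

Let $\mathcal B$ be a family of disjoint heavy sets with union $W$. Suppose that $\mathcal B$ is the family of heavy monochromatic components and that $N_n\ge(1+\delta)\mu$. Then $\mathcal L_W$ holds and $N'\ge(1+\delta)\mu-e(W)$. By independence and Chernoff's bound, all this has probability at most
$$
K^{|\mathcal B|-|W|}\exp\big\{-\mu\varphi\big((\delta-e(W)/\mu)_+\big)+\mu K^{-1/2}\big\},
$$
which in turn is at most
$$
e^{-(1-\eps/2)\Theta(\delta)+\mu K^{-1/2}}\prod_{B\in\mathcal B}K^{1-\eps|B|/2}.
$$
For large $n$, the sum of the last product over all $\mathcal B$ is at most
$$
\exp\Big\{2\mu K^2\sum_{l\ge2\gamma\log K}(e\Delta K^{-\eps/2})^l\Big\}\le\exp\{\mu K^{-1/2}\}.
$$
Together with \eqref{Theta}, this proves the first inequality.

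\emph{Lower bound on the probability.} Let $W$ attain $\Theta(\delta+\eps)$. Comparison with the empty set gives $|W|=O(\mu)$. Put $\delta'=(\delta+\eps-e(W)/\mu)_+$. Let $y=\delta'\mu$ if $\delta'\ge\eps/2$, and $y=0$ otherwise. In both cases $e(W)+y\ge(\delta+\eps/2)\mu$.

The set $W$ meets $O(\Delta\mu)=o(m)$ edges, and $\theta=y/(m-\mu)$ satisfies $\theta\lambda=O(\Delta/K)$. So Lemma \ref{perc} applies with some $\eta\to0$. With probability at least $\frac12e^{-(1+o(1))\mu\varphi(\delta')}$, we therefore have
$$
N'\ge\mu+y-o(\mu),\qquad U_n\le8\Delta=o(\mu).
$$
Recolor all vertices of $W$ with color $1$. The resulting set of colorings has probability at least $K^{-|W|}$ times that of the original event. Each of these colorings satisfies $N_n\ge e(W)+N'$. Moreover, the recoloring changes $\sqrt{U_n}$ by at most $\Delta|W|/\sqrt{2m}=o(\sqrt\mu)$. By \eqref{QN},
$$
mQ_n\ge e(W)+y-o(\mu)\ge\delta\mu
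$$
for large $n$. Hence $-\log\pp(Q_n\ge\delta/K)\le(1+o(1))\Theta(\delta+\eps)$.
\end{proof}

\end{document}
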